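\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\tht}{\bm{\theta}}

\title{Online Learning of Network Bottlenecks En Route:\\ Near-Optimal Regret on Every Network in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an agent that repeatedly crosses a network with unknown Gaussian edge weights and pays the largest weight it meets. Known regret bounds for this problem grow polynomially with the number of edges $d$, and they use an oracle with no known polynomial-time implementation. We remove both obstacles for agents that choose their edges en route and may turn back along edges they have used. An optimistic algorithm and a version of Thompson Sampling run in polynomial time and have regret $\tilde{\mathcal{O}}(\sqrt{\kappa T})$ against the best path under the exact objective. Here $\kappa$ is the size of the largest inclusion-minimal cut between source and target. On every network with more than one path, every agent has worst-case regret $\Omega(\sqrt{\kappa T})$ for large $T$, so $\kappa$ determines the minimax regret up to logarithmic factors. Without turning back, we obtain regret $\tilde{\mathcal{O}}(\sqrt{dT})$ in polynomial time.
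\end{abstract}

\section{Introduction}

In road and communication networks, a route is often only as good as its worst link. The bottleneck of a path is its largest edge weight, and a minimax path is one whose bottleneck is smallest. With known weights, such a path can be found by a variant of Dijkstra's algorithm or from a minimum spanning tree \cite{pollack,hu}.

{\AA}kerblom, Hoseini and Haghir Chehreghani \cite{source} introduced the online version with independent Gaussian weights of unknown means. In each of $T$ rounds, an agent selects a path, observes its weights and pays their maximum. They bounded the Bayesian regret of Thompson Sampling (TS) by $\mathcal{O}(d\sqrt{T\log T})$, where $d$ is the number of edges.

Their work leaves two questions. The first is computational. Exact TS must minimize an expected maximum over paths, an objective without optimal substructure. The algorithm they run on real networks minimizes the maximum of the means instead, which can cause linear regret. The second is statistical. The bound treats all networks with $d$ edges alike, and does not say which property of a network makes its bottleneck hard to learn.

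The general theory of combinatorial semi-bandits has the same limitations. Chen et al.\ \cite{chen16} obtain regret $\mathcal{O}(\sqrt{dKT\log T})$ for bounded monotone rewards and super arms of size at most $K$, given an offline oracle. Under smoothness conditions, the dependence on $K$ can be made logarithmic \cite{merlis,liu}, but a factor $\sqrt d$ remains. Work on $K$-max bandits \cite{wang,chen25} concerns maximizing the maximum under weaker feedback. A recent algorithm for risk-averse routing \cite{reliable} has regret $\tilde{\mathcal{O}}(\sqrt{dKT})$ and also calls an exact oracle for a non-additive objective.

A vehicle, however, does not have to fix its route before it leaves. It observes each road segment as it drives along it, and it can change its plan or turn back. Adaptive routing with known distributions is classical \cite{ctp,fan}, and so is the device of adding the cost incurred so far to the state of a dynamic program. Talebi et al.\ \cite{talebi} compare source routing with hop-by-hop routing when additive delays are learned online. Agarwal, Ghuge and Nagarajan \cite{agn} turn offline policies for monotone adaptive problems into semi-bandit learners, with regret of order $\sqrt{T\log T}$ times a polynomial in the number of random variables. These are the closest precedents for our model.

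In this paper, we answer both questions for agents that decide en route. The cost, the observations and the benchmark are those of \cite{source}. We show that the minimax regret of each network is $\tilde\Theta(\sqrt{\kappa T})$, where $\kappa$ is the size of its largest minimal source--target cut, and that this rate is attained in polynomial time (Theorems \ref{thm:main} and \ref{thm:lower}). The parameter $\kappa$ can equal $2$ in a network with exponentially many paths. It is known as parallel-width in acyclic graphs \cite{deligkas} and as the largest $st$-bond in undirected graphs, where it is NP-hard to compute \cite{duarte}. Our algorithm does not need to know it. The main new step is to charge estimation errors to minimal cuts formed by sublevel sets of a value function, and to combine these charges over many resolutions of the running maximum.

The lower bound also covers agents that commit to a path in advance. The upper bounds do not. For agents that adapt but only move forward, we prove the bound $\tilde{\mathcal{O}}(\sqrt{dT})$ (Theorem \ref{thm:forward}).

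\section{Bottleneck Model}

We first define the network parameter, and then the weights and the moves available to an agent.

\subsection{Paths and minimal cuts}

Let $G=(V,E)$ be a directed or undirected graph with $n$ vertices, $d$ edges, a source $s$ and a target $z\ne s$. A directed edge is one \emph{arc}, and an undirected edge gives two opposite arcs with a common weight. We assume that every vertex is reachable from $s$ and can reach $z$, since other vertices can be deleted. Let $\mathcal{P}$ be the set of simple paths from $s$ to $z$.

A \emph{cut} is a set of edges that meets every path in $\mathcal{P}$. A cut $C$ is \emph{minimal} if no proper subset is a cut. Equivalently, for each $e\in C$ some path meets $C$ only in $e$. We define
\[
\kappa:=\max\{|C| : C\text{ is a minimal cut}\}.
\]

\subsection{Probabilistic model and en-route agents}

In round $t$, edge $e$ has weight $X_{e,t}\sim\mathcal{N}(\theta^*_e,\sigma_e^2)$, independently over edges and rounds. As in \cite{source}, the means are unknown, and the variances are known and satisfy $0<\sigma_e\le1$. For a mean vector $\tht$, let
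\[
f_{\tht}(p):=\E\Big[\max_{e\in p}X_e\Big],\qquad f^*_{\tht}:=\min_{p\in\mathcal{P}}f_{\tht}(p),
\]
where the $X_e\sim\mathcal{N}(\theta_e,\sigma_e^2)$ are independent.

An \emph{en-route agent} starts each round having visited only $s$. In one move, it traverses an arc leaving a visited vertex, and only then observes the weight of that arc. It may stop once it has visited $z$. Its super arm $\bm{a}_t$ is the set of all edges it has traversed, and its cost is $\max_{e\in\bm{a}_t}X_{e,t}$. In particular, it pays for abandoned branches.

In an undirected network this is simply a walk, since returning along used edges does not change the maximum. In a directed network it means that the agent may retreat along arcs it has used. A \emph{forward agent} always continues from the head of its last arc. In an acyclic network, its super arm is a path in $\mathcal{P}$.

\section{Online Bottleneck Learning En Route}

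We measure regret against the best fixed path under the exact objective:
\[
\mathrm{Regret}(T):=\sum_{t=1}^T\E\Big[\max_{e\in\bm{a}_t}X_{e,t}\Big]-Tf^*_{\tht^*}.
\]
The Bayesian regret is its average over a prior on $\tht^*$. Throughout, $T\ge2$, the number $B$ is a known bound on the size of the means, and
\[
\Lambda:=\sqrt{8\log(dT)},\qquad \zeta:=2e^{-\Lambda^2/2}=2(dT)^{-4},\qquad R:=2(B+\Lambda),\qquad J:=\lceil\log_2\sqrt T\,\rceil .
\]
A prior is \emph{admissible} if it is supported on $[-B,B]^d$, or if it is a product of Gaussians $\mathcal{N}(\mu_e,\varsigma_e^2)$, as in \cite{source}, with $|\mu_e|+\Lambda\varsigma_e\le B$. In both cases,
\begin{equation}\label{eq:prior}
\Pr\{\|\tht^*\|_\infty>B\}\le d\zeta,\qquad \E\|\tht^*\|_\infty^2\le dB^2 .
\end{equation}
The notation $\mathcal{O}$ hides absolute constants, and $\tilde{\mathcal{O}}$ also hides $R$ and logarithms. We write $x^+=\max(x,0)$ and $x\vee y=\max(x,y)$.

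\subsection{Planning with the exact objective}

The agent tracks its running maximum on a grid. The \emph{levels} are the multiples of $2^{-J}$ in $[0,1]$. Let $\lev(x)$ be the smallest level that is at least $1/2+x/R$, or $1$ if there is none. This map is nondecreasing, and
\begin{equation}\label{eq:round}
x-(x-R/2)^+\;\le\; R\big(\lev(x)-\tfrac12\big)\;\le\; x+(-R/2-x)^++R/\sqrt T .
\end{equation}

Fix a mean vector $\tht$ and a \emph{penalty} $\lambda\in(0,1]$. For an arc $a$ of edge $e$, let $Y_a=\lev(X_e)$ with $X_e\sim\mathcal{N}(\theta_e,\sigma_e^2)$. The planner charges itself $\lambda$ whenever its level rises, and it may also raise its level voluntarily. Its value function satisfies $\Psi(z,m)=m$ and, for $u\ne z$,
\begin{equation}\label{eq:bellman}
\Psi(u,m)=\min\Big\{\min_{y>m}\big[\lambda+\Psi(u,y)\big],\ \min_{a=(u,v)}\big[\Psi(v,m)+c(a,m)\big]\Big\},
\end{equation}
where
\[
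c(a,m):=\E\,g_{v,m}(Y_a),\qquad g_{v,m}(y):=\big(\lambda+\Psi(v,y)-\Psi(v,m)\big)\one\{y>m\}.
\]
The term for an arc can also be written as
\begin{equation}\label{eq:step}
\Psi(v,m)+c(a,m)=\E\big[\Psi(v,m\vee Y_a)+\lambda\one\{Y_a>m\}\big].
\end{equation}

We define $\Psi$ by one run of Dijkstra's algorithm per level, from $m=1$ down to $m=0$. At level $m$, the target starts with label $m$. Every other vertex $u$ starts with label $\min_{y>m}[\lambda+\Psi(u,y)]$, which is $\infty$ if $m=1$. Repeatedly settle an unsettled vertex $v$ of smallest label, call this label $\Psi(v,m)$, and relax each arc $a$ into $v$ with length $c(a,m)$. This length is determined once $v$ is settled, and it is nonnegative because of the initial label of $v$. Hence vertices are settled in nondecreasing order of $\Psi(\cdot,m)$, and Eq.~\ref{eq:bellman} holds.

Each pair $(u,m)$ with $u\ne z$ receives an \emph{instruction} attaining the minimum in Eq.~\ref{eq:bellman}. It is either a raise to a level $y>m$, or an arc to a vertex settled earlier at level $m$. Algorithm \ref{alg:trip} always follows the instruction of the best visited vertex. Every arc it takes therefore leads to a new vertex.

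\begin{algorithm}[ht]
\caption{One trip}\label{alg:trip}
\textbf{Input}: Mean vector $\tht$, penalty $\lambda$
\begin{algorithmic}[1]
\State Compute $\Psi$ and the instructions. Set $U\leftarrow\{s\}$ and $m\leftarrow0$.
\While{$z\notin U$}
\State $u\leftarrow$ the vertex of $U$ settled first at level $m$ \label{line:best}
\If{the instruction of $(u,m)$ is a raise to $y$}
\State $m\leftarrow y$
\Else
\State Traverse the instructed arc $(u,v)$ and observe its weight $X$.
\State $U\leftarrow U\cup\{v\}$, \ $m\leftarrow m\vee\lev(X)$
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

For a level $m$ and $r\in\mathbb{R}$, let $Z(m,r):=\{v:\Psi(v,m)\le r\}$. The \emph{level cut} $C(m,r)$ consists of the arcs $(u,v)$ such that $v\in Z(m,r)$ and $u$ is reachable from $s$ by a path with no vertex in $Z(m,r)$. Lemma \ref{lem:basic} will show that nonempty level cuts are minimal cuts.

\subsection{Thompson Sampling and optimism}

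Algorithm \ref{alg:main} starts with a phase in which it sweeps the whole network. It then chooses the penalty from the level cuts of the estimated model. In each later round it makes one trip, using either an optimistic or a sampled mean vector. Here $N_t(e)$ counts the rounds up to $t$ in which $e$ was traversed, and $\hat\theta_{e,t}$ is the average of the corresponding observations.

\begin{algorithm}[ht]
\caption{En-route learning of minimax paths}\label{alg:main}
\textbf{Input}: Horizon $T$, bound $B$, and a prior if TS is used
\begin{algorithmic}[1]
\State In each of the first $T_0:=\min\{T,\lceil\Lambda^4\sqrt T\,\rceil\}$ rounds, traverse every edge. Set $\tht^0\leftarrow\hat{\tht}_{T_0}$.
\State $\hat\kappa\leftarrow$ the largest size (at least $1$) of a level cut for $\tht^0$, over the penalties in $D:=\{1,\frac12,\dots,2^{-J}\}$
\State $\lambda\leftarrow$ the smallest element of $D$ that is at least $\lambda^*:=\Lambda^4\sqrt{\hat\kappa/T}$, or $1$ if there is none
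\For{$t\leftarrow T_0+1,\dots,T$}
\State \emph{Optimism:} $\tilde\theta_{e,t}\leftarrow$ projection of $\hat\theta_{e,t-1}-\sigma_e\Lambda/\sqrt{N_{t-1}(e)}$ onto $[-B,B]$, for each $e$
\State \emph{or TS:} $\tilde{\tht}_t\leftarrow$ a sample from the posterior
\State Run Algorithm \ref{alg:trip} with $\tilde{\tht}_t$ and $\lambda$.
\EndFor
\end{algorithmic}
\end{algorithm}

We count arithmetic operations and evaluations of the Gaussian distribution function. By keeping running sums and minima over the higher levels, each level takes time $\mathcal{O}(d+n\log n)$. A trip thus takes time $\mathcal{O}(\sqrt T(d+n\log n))$, and a sample from a Gaussian posterior adds $\mathcal{O}(d)$. Each level has at most $n$ nonempty sublevel sets, so $\hat\kappa$ is found once in time $\mathcal{O}(nd\sqrt T\log T)$.

\subsection{Regret analysis}

We present the main steps here and give the remaining proofs in Appendix \ref{app}.

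\begin{theorem}\label{thm:main}
On every directed or undirected network, $\hat\kappa\le\kappa$ always holds. For every $\tht^*\in[-B,B]^d$, the optimistic version of Algorithm \ref{alg:main} satisfies
\[
\mathrm{Regret}(T)\le\mathcal{O}\Big(R\log^3(dT)\,\E\sqrt{\hat\kappa T}\Big)\le\mathcal{O}\Big(R\log^3(dT)\sqrt{\kappa T}\Big).
\]
The Bayesian regret of the TS version obeys the same bounds for every admissible prior.
\end{theorem}

The first two lemmas concern the planner alone.

\begin{lemma}\label{lem:basic}
For any $\tht$ and $\lambda\in(0,1]$:
\begin{enumerate}
\item[(i)] $m\le\Psi(v,m)\le2$.
\item[(ii)] For $m\le y$, we have $-\lambda\le\Psi(v,y)-\Psi(v,m)\le y-m$. In particular, $0\le g_{v,m}\le2$.
\item[(iii)] Every nonempty level cut is a minimal cut, and so has at most $\kappa$ arcs.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:bench}
If $\tht\in[-B,B]^d$, then $R\big(\Psi(s,0)-\frac12\big)\le f^*_{\tht}+R\big(\lambda(1+\log T)+3/\sqrt T\big)$.
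\end{lemma}

Thus the planner competes with the best path without having to find it. The penalties are cheap because an agent following a fixed path can first raise its level to the $1/T$-quantile of that path's maximum. After that, it expects at most $\log T$ further rises.

Next we control the estimates. For an arc $a$ of edge $e$, in a given round $t>T_0$, put
\[
\delta_a:=\frac{6\Lambda^2}{\sqrt{N_{t-1}(e)}}\;\le\;\delta:=6T^{-1/4}.
\]
We assume $\delta\le1/128$, which only excludes horizons below an absolute constant. Call round $t$ \emph{good} if $\tht^*,\tilde{\tht}_t\in[-B,B]^d$ and, for all $e$,
\[
|\theta^0_e-\theta^*_e|\le\frac{\sigma_e\Lambda}{\sqrt{T_0}},\qquad
|\tilde\theta_{e,t}-\theta^*_e|\le\frac{2\sigma_e\Lambda}{\sqrt{N_{t-1}(e)}} .
\]
Let $\E_t$ denote expectation given $\tht^*$, $\tilde{\tht}_t$ and the earlier rounds. Objects computed from $\tht^*$, $\tilde{\tht}_t$ and $\tht^0$, with the penalty chosen by the algorithm, carry a star, a tilde and a superscript $0$, respectively.

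\begin{lemma}\label{lem:close}
Each round $t>T_0$ is good with probability at least $1-4dT\zeta$. In a good round, for every arc $a$ and every function $g$ with values in $[0,2]$,
\begin{align}
\E_t\,g(Y^*_a)&\le(1+\delta_a)\,\E_t\,g(\tilde Y_a)+2\zeta,\label{eq:close1}\\
\E_t\,g(Y^0_a)&\le(1+\delta)\min\big\{\E_t\,g(\tilde Y_a),\,\E_t\,g(Y^*_a)\big\}+2\zeta.\label{eq:close2}
\end{align}
Moreover, in a good round $\|\Psi^0-\tilde\Psi\|_\infty\le3\delta$.
\end{lemma}

Fix a good round. Let $a_1,a_2,\dots$ be the arcs traversed, of which there are at most $d$. Let $m_i$ be the level just before $a_i$, and put $\tilde c_i:=\tilde c(a_i,m_i)$. Let $H$ be the number of level changes and $\bar m$ the final level.

The arcs taken at one level $m$ form a path $u_0,u_1,\dots,u_h$, because each new vertex was settled before all visited ones. We call this path a \emph{segment}. Its lengths $\tilde c_i$ add up to $\tilde\Psi(u_0,m)-\tilde\Psi(u_h,m)\le2$. There are at most $H+1$ segments, so
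\begin{equation}\label{eq:total}
\sum_i\tilde c_i\le2(H+1).
\end{equation}

\begin{lemma}\label{lem:decomp}
In a good round, $\E_t[\bar m+\lambda H]\le\tilde\Psi(s,0)+\E_t\sum_i\delta_{a_i}\tilde c_i+2d\zeta$.
\end{lemma}

It remains to bound the error term $\sum_i\delta_{a_i}\tilde c_i$. We use the classical correspondence between shortest-path potentials and packings of cuts \cite{schrijver}. Define the \emph{load} $\ell_k(a)$ of an arc at level $k$ as the Lebesgue measure of $\{r:a\in C^0(k,r)\}$. An arc $a=(u,v)$ lies in $C^0(k,r)$ only if $\Psi^0(v,k)\le r<\Psi^0(u,k)$. By Eq.~\ref{eq:bellman} and Lemma \ref{lem:basic}(i),
\begin{equation}\label{eq:load}
\ell_k(a)\le c^0(a,k),\qquad \sum_a\ell_k(a)\le2\hat\kappa .
\end{equation}
Each level has its own loads, and summing over all levels would lose a factor $\sqrt T$. We therefore look at the levels at several resolutions. For $0\le j\le J$, let
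\[
L_j(a):=\max\{\ell_k(a):k\in\{2^{-j},2\cdot2^{-j},\dots,1\}\},\qquad \omega(a):=\sum_{j=0}^J2^{-j}L_j(a).
\]
These weights are the same in all rounds. They satisfy $L_{j-1}\le L_j$ and
\begin{equation}\label{eq:omega}
\sum_a\omega(a)\le2(J+1)\hat\kappa .
\end{equation}
When $\lambda\le1/2$, let $j^*$ be the largest integer with $2^{-j^*}\ge\lambda+3\delta$. Then $0\le j^*\le J$. The key lemma says that the loads at resolution $2^{-j}$ cover all but $\mathcal{O}(2^{-j})$ of the length of a segment, on average.

\begin{lemma}\label{lem:cover}
In a good round with $\lambda\le1/2$, for $0\le j\le j^*$,
\[
\E_t\sum_i\big(\tilde c_i-L_j(a_i)\big)^+\le16\cdot2^{-j}\,\E_t[H+1].
\]
\end{lemma}

\begin{proof}
Put $\varepsilon:=2\cdot2^{-j}\ge2^{-j}+\lambda+3\delta$. Consider a segment $u_0,\dots,u_h$ at level $m$. Let $k$ be the smallest positive multiple of $2^{-j}$ with $k\ge m$, and write $\ell_i:=\ell_k(a_i)\le L_j(a_i)$ for the arcs of the segment. By Lemmas \ref{lem:basic}(ii) and \ref{lem:close},
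\begin{equation}\label{eq:near}
|\Psi^0(v,k)-\tilde\Psi(v,m)|\le\varepsilon\quad\text{for all }v .
\end{equation}

We first bound the loads from below. Let $\tilde\Psi(u_h,m)+\varepsilon\le r<\tilde\Psi(u_0,m)-\varepsilon$. When the segment starts, $u_0$ minimizes $\tilde\Psi(\cdot,m)$ over the visited set $U$. By Eq.~\ref{eq:near}, the set $Z^0(k,r)$ contains $u_h$ and is disjoint from $U$. Since $u_0$ is reachable from $s$ inside $U$, the first arc of the segment that enters $Z^0(k,r)$ belongs to $C^0(k,r)$. Integrating over $r$ shows that $\tilde c_i-\ell_i$ sums to at most $2\varepsilon$ over the segment. Over the whole trip,
\begin{equation}\label{eq:below}
\sum_i(\tilde c_i-\ell_i)\le2\varepsilon(H+1).
\end{equation}

We next bound each load from above. Let $a_i=(u,v)$ be on the segment, and let $p_i$ be the conditional probability, just before $a_i$ is traversed, that it changes the level. For every level $y$,
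\[
g^0_{v,k}(y)\le\tilde g_{v,m}(y)+2\varepsilon\one\{y>m\}.
\]
For $y>k$ this follows from Eq.~\ref{eq:near} and $\|\Psi^0-\tilde\Psi\|_\infty\le\varepsilon$. For $y\le k$ the left side is zero. Taking expectations at $y=Y^0_{a_i}$ and using Eqs.~\ref{eq:load} and \ref{eq:close2}, we get
\[
\ell_i\le c^0(a_i,k)\le(1+\delta)\tilde c_i+2\zeta+2\varepsilon(2p_i+2\zeta).
\]
We have $\E_t\sum_ip_i\le\E_tH$, as well as $2\delta\le\varepsilon$ and $d\zeta(2+4\varepsilon)\le\varepsilon$. With Eq.~\ref{eq:total}, this gives
\[
\E_t\sum_i(\ell_i-\tilde c_i)^+\le(2\delta+4\varepsilon+\varepsilon)\,\E_t[H+1]\le6\varepsilon\,\E_t[H+1].
\]
Finally, $(\tilde c_i-L_j(a_i))^+\le(\tilde c_i-\ell_i)+(\ell_i-\tilde c_i)^+$. Adding Eq.~\ref{eq:below} yields the bound $8\varepsilon\,\E_t[H+1]$.
\end{proof}

At resolution $2^{-j}$, the total load is of order $2^j\hat\kappa$ and the uncovered length is of order $2^{-j}$. Their product does not depend on $j$. This lets us combine the resolutions, in the manner of chaining \cite{dudley}, at a logarithmic cost.

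\begin{lemma}\label{lem:chain}
In a good round with $\lambda\le1/2$,
\[
\E_t\,\bar m\le\tilde\Psi(s,0)+\lambda+2d\zeta+\frac{16(J+1)}{\lambda}\,\E_t\sum_i\delta_{a_i}^2\,\omega(a_i).
\]
\end{lemma}

\begin{proof}
Let $b_{i,j}:=(\tilde c_i-L_j(a_i))^+$ and $b_{i,-1}:=\tilde c_i$. By Lemma \ref{lem:cover} and Eq.~\ref{eq:total},
\[
\E_t\sum_ib_{i,j}\le16\cdot2^{-j}\,\E_t[H+1]\qquad(-1\le j\le j^*).
\]
We also have $0\le b_{i,j-1}-b_{i,j}\le\min\{b_{i,j-1},L_j(a_i)\}\le\sqrt{b_{i,j-1}L_j(a_i)}$. Put $\beta:=\lambda/(64(J+1))$. Telescoping and the AM--GM inequality give
\[
\delta_{a_i}\tilde c_i\le\delta\,b_{i,j^*}+\sum_{j=0}^{j^*}\Big(\beta\,2^jb_{i,j-1}+\frac{2^{-j}}{4\beta}\,\delta_{a_i}^2L_j(a_i)\Big).
\]
Sum over $i$ and take expectations. Since $2^{-j^*}<2(\lambda+3\delta)$, the first term contributes at most $32\delta(\lambda+3\delta)\E_t[H+1]$. Here $32\delta\le1/4$. The assumption $\delta\le1/128$ also forces $\log T\ge26$, so
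\[
384\,\delta^2=13824/\sqrt T\le\Lambda^4/\sqrt T\le\lambda .
\]
Hence the first term contributes at most $\frac\lambda2\E_t[H+1]$. The terms $\beta2^jb_{i,j-1}$ contribute at most $32\beta(J+1)\E_t[H+1]=\frac\lambda2\E_t[H+1]$. Therefore
\[
\E_t\sum_i\delta_{a_i}\tilde c_i\le\lambda\,\E_t[H+1]+\frac1{4\beta}\,\E_t\sum_i\delta_{a_i}^2\omega(a_i).
\]
Insert this into Lemma \ref{lem:decomp} and cancel $\lambda\E_tH$.
\end{proof}

This cancellation is the purpose of the penalty. Each traversal of an arc increases the count of its edge, so Eq.~\ref{eq:omega} gives, on every sample path,
\begin{equation}\label{eq:harmonic}
\sum_{t>T_0}\sum_i\delta_{a_i}^2\omega(a_i)\le36\Lambda^4(1+\log T)\cdot2(J+1)\hat\kappa .
\end{equation}
Up to logarithms, the regret is therefore $R(\lambda T+\hat\kappa/\lambda)$, and the algorithm chooses $\lambda$ to balance these terms. Appendix \ref{app} completes the calculation.

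\subsection{A matching lower bound on every network}

If $\kappa=1$, there is only one path and nothing to learn. In all other cases, Theorem \ref{thm:main} is tight up to logarithmic factors.

\begin{theorem}\label{thm:lower}
Consider any network with $\kappa\ge2$ and unit variances. Let $T\ge3\kappa^3\log\kappa$ and $B\ge1+2\sqrt{\log(dT)}$. For every en-route agent, there is a $\tht^*\in[-B,B]^d$ with $\mathrm{Regret}(T)\ge\sqrt{\kappa T}/16-1$.
\end{theorem}

For the smallest such $B$, the minimax regret of the network is thus $\sqrt{\kappa T}$ up to a factor $\mathcal{O}(\log^{7/2}(dT))$. The proof places the usual hard bandit instance \cite{auer} on a largest minimal cut. The additional difficulty is that an agent that has already met a large weight can inspect other edges almost for free. We show that this at most doubles the expected number of observations.

The power $\kappa^3$ in the condition on $T$ cannot be lowered. An agent can sweep the network for $T^{2/3}$ rounds and then play the best path for its estimates. Since $f_{\tht}(p)$ is $1$-Lipschitz in $\|\cdot\|_\infty$, its regret is $\tilde{\mathcal{O}}(T^{2/3})$.

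\subsection{Agents that only move forward}

Turning back was needed for the initial sweeps and for Lemma \ref{lem:cover}. The \emph{forward version} of Algorithm \ref{alg:main} omits the initial phase and uses $\lambda=\min\{1,\Lambda^2\sqrt{d/T}\}$. In line \ref{line:best} of Algorithm \ref{alg:trip}, it takes $u$ to be the current vertex. The optimistic mean of an unobserved edge is $-B$.

\begin{theorem}\label{thm:forward}
Under the assumptions of Theorem \ref{thm:main}, the forward version has regret (Bayesian regret, for TS) at most $\mathcal{O}\big(R\log^2(dT)\sqrt{dT}\big)$.
\end{theorem}

In an acyclic network, this agent plays a feasible super arm in the sense of \cite{source} in every round. The only difference from that model is that it selects the edges one at a time. The example of $d$ parallel edges shows that the rate $\sqrt{dT}$ cannot be improved in terms of $d$.

\section{Example Networks}

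We report no experiments, but evaluate $\kappa$ on two families.

\paragraph{Networks with gateways.} If networks are joined in series at single vertices, a minimal cut of the whole is a minimal cut of one part. Hence $\kappa$ is the maximum over the parts. Up to logarithms, a long journey through many districts is no harder to learn than its hardest district. A chain of $d/2$ pairs of parallel edges has $2^{d/2}$ paths and $\kappa=2$, so its regret is $\tilde{\mathcal{O}}(\sqrt T)$.

\paragraph{Grids.} Take the undirected $k\times k$ grid with $s$ in the first column and $z$ in the last. Assign the first column to $s$ and the last to $z$, and assign the remaining parts of the rows alternately to $s$ and $z$. Both sides are connected, so the edges between them form a minimal cut. Thus $\kappa\ge(k-1)(k-2)$, and the minimax regret is $\tilde\Theta(\sqrt{dT})$ for large $T$. The bound in terms of $\hat\kappa$ is smaller on instances whose level cuts are short.

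\section{Conclusion}

For agents that decide en route, the exact expected-bottleneck objective can be learned in polynomial time. The minimax regret of each network is determined, up to logarithms, by its largest minimal cut, and Thompson Sampling attains the same rate in Bayesian regret. We do not know whether the rate $\sqrt{\kappa T}$ is attainable by forward agents in directed networks, or by computationally unbounded agents that commit to a path in advance.

\appendix
\section{Technical Details of Regret Analysis}\label{app}

Several proofs use induction over the pairs $(u,m)$ in the order in which they are settled, with higher levels first. An instruction only refers to earlier pairs. We write $\xi$ for a standard Gaussian variable, so that $\Pr\{|\xi|>\Lambda\}\le\zeta$ and $\E(\xi-\Lambda)^+\le\zeta$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The inequality $\hat\kappa\le\kappa$ is Lemma \ref{lem:basic}(iii). Let $Q_t$ be the cost of round $t$. Given $\tht^*$, the expected maximum of all $d$ weights is at most $\|\tht^*\|_\infty+\sqrt{2\log d}$. Also $f^*_{\tht}\ge-\|\tht\|_\infty$ for every $\tht$. Eq.~\ref{eq:prior} and the Cauchy--Schwarz inequality give $\E\|\tht^*\|_\infty\le2B$. So any round adds at most $\mathcal{O}(R)$ to the regret. This settles the case $\delta>1/128$, and it bounds the initial phase by $\mathcal{O}(R\Lambda^4\sqrt T)$.

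Let $t>T_0$. We always have $\E_tQ_t-f^*_{\tilde{\tht}_t}\le\|\tht^*\|_\infty+\|\tilde{\tht}_t\|_\infty+\Lambda$. The right side has second moment $\mathcal{O}(dR^2)$, where for TS we use that $\tilde{\tht}_t$ has the law of $\tht^*$. By Lemma \ref{lem:close} and Cauchy--Schwarz, the event that round $t$ is not good contributes $\mathcal{O}(R/T)$ to $\E[Q_t-f^*_{\tilde{\tht}_t}]$.

In a good round, $\lev(Q_t)\le\bar m$ and Eq.~\ref{eq:round} give
\[
\E_tQ_t\le R\big(\E_t\bar m-\tfrac12\big)+\sum_e\E_t(X_{e,t}-R/2)^+\le R\big(\E_t\bar m-\tfrac12\big)+d\zeta .
\]
If $\lambda\le1/2$, we apply Lemma \ref{lem:chain}. If $\lambda=1$, we use $\bar m\le\tilde\Psi(s,0)+\lambda$. With Lemma \ref{lem:bench}, we obtain
\[
\E_tQ_t-f^*_{\tilde{\tht}_t}\le\mathcal{O}\big(R\lambda\log T+R/\sqrt T\big)+\one\{\lambda\le\tfrac12\}\frac{16R(J+1)}{\lambda}\,\E_t\sum_i\delta_{a_i}^2\omega(a_i).
\]
We always have $\lambda\le2\lambda^*$, and $\lambda\ge\lambda^*$ if $\lambda\le1/2$. Summing over $t$ and using Eq.~\ref{eq:harmonic},
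\[
\sum_{t>T_0}\E\big[Q_t-f^*_{\tilde{\tht}_t}\big]\le\mathcal{O}\Big(R\,(\Lambda^4\log T+\log^3T)\,\E\sqrt{\hat\kappa T}\Big).
\]

It remains to compare $f^*_{\tilde{\tht}_t}$ with $f^*_{\tht^*}$. For TS they have the same expectation, as in \cite{russo}. For optimism, the proof of Lemma \ref{lem:close} shows that $\tilde{\tht}_t\le\tht^*$ coordinatewise, except with probability $dT\zeta$. Since $f^*_{\tht}$ is monotone and $1$-Lipschitz in $\|\cdot\|_\infty$, we get $\E f^*_{\tilde{\tht}_t}\le f^*_{\tht^*}+2BdT\zeta$. The theorem follows because $\Lambda^4=64\log^2(dT)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(i) By downward induction on $m$, all initial labels at level $m$ are at least $m$, and hence so are the settled values. At level $1$ all lengths are zero and every vertex reaches $z$, so $\Psi(v,1)=1$. Eq.~\ref{eq:bellman} then gives $\Psi(v,m)\le1+\lambda$.

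(ii) The lower bound is immediate from Eq.~\ref{eq:bellman}. For the upper bound, fix $y$ and use induction over the pairs $(u,m)$ with $m\le y$. The cases $m=y$ and $u=z$ are clear. Otherwise, consider the instruction of $(u,m)$.

If it is a raise to $y'>y$, then $\Psi(u,y)\le\lambda+\Psi(u,y')=\Psi(u,m)$. If it is a raise to $y'\le y$, then by induction $\Psi(u,y)\le\Psi(u,y')+y-y'\le\Psi(u,m)+y-m$. If it is an arc $a=(u,v)$, then by induction
\[
\Psi(v,y\vee Y_a)+\lambda\one\{Y_a>y\}\le\Psi(v,m\vee Y_a)+\lambda\one\{Y_a>m\}+y-m
\]
for every value of $Y_a$. Take expectations and use Eqs.~\ref{eq:bellman} and \ref{eq:step}.

(iii) We claim that for each $(u,m)$ there is a walk from $u$ to $z$ on which $\Psi(\cdot,m)\le\Psi(u,m)$. This is clear for $u=z$. If the instruction is an arc $(u,v)$, prepend it to the walk for $(v,m)$. If it is a raise to $y$, take the walk for $(u,y)$. Each of its vertices $x$ satisfies
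\[
\Psi(x,m)\le\lambda+\Psi(x,y)\le\lambda+\Psi(u,y)=\Psi(u,m).
\]
This proves the claim, so every vertex of $Z=Z(m,r)$ reaches $z$ inside $Z$.

If $C(m,r)$ is nonempty, then $s\notin Z$ and $z\in Z$. The first arc by which a path from $s$ enters $Z$ lies in $C(m,r)$, so this set is a cut. For $(u,v)\in C(m,r)$, concatenate a path from $s$ to $u$ outside $Z$, the arc $(u,v)$, and a path from $v$ to $z$ inside $Z$. The result meets $C(m,r)$ only in that arc, so the cut is minimal. An undirected edge contributes at most one arc to it.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bench}]
Let $p$ be an optimal path for $\tht$, and put $Y_p:=\max_{a\in p}Y_a$. Let $m$ be the smallest level with $\Pr\{Y_p\le m\}\ge1/T$. Then $\Pr\{Y_p<m\}<1/T$, and by independence
\[
\sum_{a\in p}\Pr\{Y_a>m\}\le-\log\prod_{a\in p}\Pr\{Y_a\le m\}\le\log T .
\]
Applying Eqs.~\ref{eq:bellman} and \ref{eq:step} along $p$ gives
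\[
\Psi(s,0)\le\lambda+\Psi(s,m)\le\lambda+\E[m\vee Y_p]+\lambda\sum_{a\in p}\Pr\{Y_a>m\}\le\E Y_p+\frac1T+\lambda(1+\log T).
\]
By Eq.~\ref{eq:round}, $R(\E Y_p-\frac12)\le f^*_{\tht}+\zeta+R/\sqrt T$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:close}]
\emph{Concentration.} An edge is chosen before its weight is seen, so its successive observations can be generated from an i.i.d.\ sequence. By a union bound over edges and sample sizes, with probability at least $1-dT\zeta$,
\[
|\hat\theta_{e,\tau}-\theta^*_e|\le\sigma_e\Lambda/\sqrt{N_\tau(e)}\quad\text{for all $e$ and $\tau\le T$ with }N_\tau(e)\ge1 .
\]
For optimism, this event implies that round $t$ is good and that $\tilde{\tht}_t\le\tht^*$. For TS, the vectors $\tilde{\tht}_t$ and $\tht^*$ have the same law given the earlier rounds. Hence $\tilde{\tht}_t$ satisfies the same inequalities at $\tau=t-1$, except with probability $dT\zeta$. Together with Eq.~\ref{eq:prior}, this proves the first claim.

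\emph{Change of measure.} Let $X\sim\mathcal{N}(\mu,\sigma^2)$ and $X'\sim\mathcal{N}(\mu+\alpha\sigma,\sigma^2)$, where $|\alpha|\le\eta/(2\Lambda)$ and $\eta\le1$. At the point $\mu+(\alpha+x)\sigma$, the density of $X'$ divided by that of $X$ is $e^{\alpha x+\alpha^2/2}$. For $|x|\le\Lambda$ this is at most $e^{5\eta/8}\le1+\eta$. So for $g$ with values in $[0,2]$,
\begin{equation}\label{eq:com}
\E\,g(X')\le(1+\eta)\,\E\,g(X)+2\zeta .
\end{equation}
In a good round this applies with $\eta=\delta_a$ to the means $\theta^*_e$ and $\tilde\theta_{e,t}$. It applies with $\eta=\delta$ to any two of $\theta^*_e$, $\tilde\theta_{e,t}$ and $\theta^0_e$, in either order, since they differ by at most $3\sigma_e\Lambda/\sqrt{T_0}$. This gives Eqs.~\ref{eq:close1} and \ref{eq:close2}.

\emph{Stability.} Let $\Psi$ and $\Psi'$ be $\Psi^0$ and $\tilde\Psi$ in either order, and put
\[
F(v,m):=\Psi'(v,m)+\delta\big(\Psi'(v,m)-m\big).
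\]
We show by induction that $\Psi(u,m)\le F(u,m)+2\zeta i$ if $(u,m)$ is the $i$-th pair settled for $\Psi'$. This is clear for $u=z$. If the instruction for $\Psi'$ is a raise to $y$, it follows from $\Psi(u,m)\le\lambda+\Psi(u,y)$ and $\lambda+F(u,y)\le F(u,m)$.

Suppose that the instruction is an arc $a=(u,v)$. By Lemma \ref{lem:basic}(ii), $F(v,y)-F(v,m)\le\Psi'(v,y)-\Psi'(v,m)$ for $y>m$. With $Y_a$ drawn from the model of $\Psi$, Eqs.~\ref{eq:step} and \ref{eq:com} give
\begin{align*}
\Psi(u,m)&\le\E\big[F(v,m\vee Y_a)+\lambda\one\{Y_a>m\}\big]+2\zeta(i-1)\\
&\le F(v,m)+\E\,g'_{v,m}(Y_a)+2\zeta(i-1)\\
&\le F(v,m)+(1+\delta)\,c'(a,m)+2\zeta i=F(u,m)+2\zeta i .
\end{align*}
There are $n(2^J+1)\le6d\sqrt T$ pairs. Hence $\Psi-\Psi'\le2\delta+12\zeta d\sqrt T\le3\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decomp}]
During the trip, let $W$ be $\min_{u\in U}\tilde\Psi(u,m)$ plus $\lambda$ times the number of level changes so far. The minimum is attained by the vertex $u$ chosen in line \ref{line:best}. Initially $W=\tilde\Psi(s,0)$, and at the end $W=\bar m+\lambda H$.

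A raise to $y$ does not increase $W$, since $\lambda+\tilde\Psi(u,y)=\tilde\Psi(u,m)$. Now let the agent traverse $a=(u,v)$. Its edge is new in this round, so the level of its weight is conditionally distributed as $Y^*_a$. Bounding the new minimum by the value at $v$, we see that $W$ increases by at most
\[
\tilde\Psi(v,m\vee Y^*_a)+\lambda\one\{Y^*_a>m\}-\tilde\Psi(u,m)=\tilde g_{v,m}(Y^*_a)-\tilde c(a,m).
\]
By Eq.~\ref{eq:close1}, this has conditional expectation at most $\delta_a\tilde c(a,m)+2\zeta$. Summing over the at most $d$ traversals proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $C$ be a minimal cut of size $\kappa$, and let $\Delta:=\frac14\sqrt{\kappa/T}\le1$. In instance $0$, the edges of $C$ have mean $0$ and all others have mean $-B$. For $e\in C$, instance $e$ is the same except that $e$ has mean $-\Delta$.

\emph{The benchmark.} Each $e\in C$ lies on a path $p$ with no other edge in $C$. In any of these instances,
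\[
f^*_{\tht^*}\le\theta^*_e+\sum_{e'\in p\setminus\{e\}}\E(X_{e'}-X_e)^+\le\theta^*_e+d\exp\big(-(B-1)^2/4\big)\le\theta^*_e+1/T .
\]

\emph{A Gaussian estimate.} Let $\psi(x):=\E(\xi-x)^+$, and let $h$ be the hazard rate of $\xi$. The standard Mills ratio bound gives $h(x)\le x+1$ for $x\ge0$. Hence, for $x\ge0$,
\[
\frac{\psi(x)}{\Pr\{\xi>x\}}=\int_0^\infty \exp\Big(-\int_x^{x+w}h\Big)\,dw\ge\int_0^\infty e^{-(x+1)w-w^2/2}\,dw=\frac1{h(x+1)}\ge\frac1{x+2}.
\]
Choose $x$ with $\Pr\{\xi>x\}=1/\kappa$. Then $0\le x\le\sqrt{2\log\kappa}$, so $(x+2)^2\le16\log\kappa$. The condition on $T$ gives $(\kappa+1)(x+2)\Delta\le1$. By convexity,
\[
\psi(x+\Delta)\ge\psi(x)-\frac\Delta\kappa\ge\frac1\kappa\Big(\frac1{x+2}-\Delta\Big)\ge\Delta .
\]

\emph{One round.} Call the first traversal in a round of an edge of $C$ a \emph{probe}. Every round has a probe. Let $I$ be the first edge probed. A probe is \emph{early} if no previous probe in the round had weight above $x$. Let $\nu\ge1$ be the number of early probes.

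Each early probe after the first raises the maximum over the probed edges by at least $\psi(x+\Delta)\ge\Delta$ in conditional expectation. So the expected cost of the round is at least
\begin{equation}\label{eq:lb}
\E\,\theta^*_I+\Delta(\E\nu-1).
\end{equation}
Each early probe exceeds $x$ with conditional probability at most $1/\kappa$. Probes that are not early thus occur with probability at most $\E\nu/\kappa$, and there are at most $\kappa$ of them. The expected number of probes is therefore at most $2\E\nu$.

\emph{All rounds.} Let $N:=\sum_{e\in C}N_T(e)$. If $\E_0N\ge4T$, then by Eq.~\ref{eq:lb} the regret in instance $0$ is at least $\Delta(\E_0N/2-T)-1\ge\Delta T-1$, which suffices.

Otherwise, let $S_e$ be the number of rounds with $I=e$. The Kullback--Leibler divergence between the laws of the history in instances $0$ and $e$ is $\frac12\Delta^2\,\E_0N_T(e)$. By the inequalities of Pinsker and Jensen,
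\[
\frac1\kappa\sum_{e\in C}\E_eS_e\le\frac T\kappa+\frac{T\Delta}{2}\sqrt{\frac{\E_0N}{\kappa}}\le\frac T2+\frac T4 .
\]
By Eq.~\ref{eq:lb}, the regret in instance $e$ is at least $\Delta(T-\E_eS_e)-1$. For some $e$, this is at least $\Delta T/4-1=\sqrt{\kappa T}/16-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forward}]
If $\lambda=1$, the bound $\mathcal{O}(RT)$ suffices, so assume $\lambda<1$. In the definition of a good round, drop the condition on $\tht^0$ and the accuracy condition for unobserved edges. The concentration argument in Lemma \ref{lem:close} is unchanged. Put $\delta_e:=6\Lambda^2/\sqrt{1\vee N_{t-1}(e)}$.

Each step moves the pair $(u,m)$ to one that was settled earlier, so a trip has a bounded number of steps. The arcs taken at one level still form a path, so Eq.~\ref{eq:total} holds.

In a good round, let $W$ be $\tilde\Psi(u,m)$ at the current vertex plus $\lambda$ times the number of level changes so far. A raise leaves $W$ unchanged. An edge already traversed in this round does not change the level, and so does not increase $W$. On an arc $a$ of a new edge $e$, the conditional expected increase is
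\[
\E\,\tilde g_{v,m}(Y^*_a)-\tilde c(a,m)\le\frac\lambda2\,\tilde c(a,m)+\frac{2\delta_e^2}{\lambda}+2\zeta .
\]
If $\delta_e>1$, this holds because $\tilde g_{v,m}\le2$. If $\delta_e\le1$, it follows from Eq.~\ref{eq:com}, together with $\delta_e\le\lambda/2+\delta_e^2/(2\lambda)$ and $\tilde c(a,m)\le2$. Summing, using Eq.~\ref{eq:total} and cancelling $\lambda\E_tH$, we obtain
\[
\E_t\,\bar m\le\tilde\Psi(s,0)+\lambda+2d\zeta+\frac2\lambda\,\E_t\sum_{e\in\bm{a}_t}\delta_e^2 .
\]
Over all rounds, the sums $\sum_{e\in\bm{a}_t}\delta_e^2$ add up to at most $36\Lambda^4d(2+\log T)$. We use these two facts in place of Lemma \ref{lem:chain} and Eq.~\ref{eq:harmonic} in the proof of Theorem \ref{thm:main}. This bounds the regret by
\[
\mathcal{O}\Big(R\log T\,\big(\lambda T+\Lambda^4d/\lambda\big)\Big)=\mathcal{O}\big(R\Lambda^2\log T\,\sqrt{dT}\big).\qedhere
\]
\end{proof}

\end{document}
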